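# Three Smooth Classes Can Force a Discontinuous Optimal Robust Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Trillos and García Trillos reformulated learner-agnostic adversarial training with general losses as a dual problem over continuous potentials, and observed that optimal classifiers inherit regularity from the adversary's cost. We ask how much regularity survives for the standard $0$-$\infty$ cost, which has none to pass on. We construct three $C^\infty$ class densities for which, under $\ell_\infty$ attacks, the unique optimal potential is discontinuous at a point where the density is positive. The construction covers the cross-entropy and every $\alpha$-logarithmic loss with $\alpha>0$. In a fixed dimension, it also rules out $W^{1,p}$ regularity for any prescribed $p>2$. This exponent is sharp: for $0<\alpha\le1$, the Fisher information of the data bounds the Dirichlet energy of the potentials, for any number of classes. The number of classes is sharp as well, since with two classes the cross-entropy potentials are locally in every $W^{1,p}$.

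## 1 Introduction

This paper concerns the regularity of solutions to the adversarial training problem
$$
\inf_{f\in\mathcal F_{\rm all}}\ \sum_{i\in\mathcal Y}\int_{\mathbb R^d}\ \sup_{\tilde x\in B_\varepsilon(x)}\beta(f_i(\tilde x))\,d\mu_i(x). \tag{1}
$$
Here $\mathcal Y=\{1,\dots,K\}$, the class measures $\mu_i=\rho_i\,dx$ have total mass one, and $B_\varepsilon(x)$ is a closed norm ball. The set $\mathcal F_{\rm all}$ consists of all Borel maps into the probability simplex over $\mathcal Y$. The loss $\beta$ is decreasing, the main example being the cross-entropy $\beta=-\log$.

The objective depends on $f$ only through the universally measurable functions
$$
\psi^f_i(x):=\inf_{\tilde x\in B_\varepsilon(x)}f_i(\tilde x).
$$
Call measurable functions $\psi_i:\operatorname{spt}\mu_i\to[0,1]$ *admissible potentials* if $\sum_{i\in A}\psi_i(x_i)\le1$ whenever $A\subseteq\mathcal Y$ and $\bigcap_{i\in A}B_\varepsilon(x_i)\ne\emptyset$. Every $\psi^f$ is admissible, which leads to the packing problem
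$$
\inf_{\psi\text{ admissible}}E(\psi),\qquad E(\psi):=\sum_{i\in\mathcal Y}\int\beta(\psi_i)\,d\mu_i. \tag{2}
$$

García Trillos and García Trillos [7] proved a duality theorem for general losses and transport costs. For the cross-entropy and the $\alpha$-logarithmic losses, their dual of (1) is problem (2) over continuous potentials [7, Corollaries 11 and 20]. They recover an optimal classifier from a dual solution, when one exists, and note that a Lipschitz cost yields a Lipschitz classifier [7, Remarks 4 and 9]. That argument gives nothing for the $0$-$\infty$ cost behind (1).

One might expect the data to supply the regularity instead. When $\varepsilon=0$, the cross-entropy solution $\rho_i/\sum_j\rho_j$ is as smooth as the densities wherever it is defined, and a positive budget only penalizes oscillation. We show that smooth data give one square-integrable derivative, but neither higher integrability of this derivative nor continuity.

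### 1.1 Main result

We work under the following conditions on the loss and the data.

**Assumption 1.** The function $\beta:[0,1]\to[0,\infty]$ is continuous. On $(0,1)$ it is finite and smooth, with $\beta'<0<\beta''$.

**Assumption 2.** Each $\rho_i$ belongs to $C^\infty(\mathbb R^d)$, and for every $2\le q<\infty$,
$$
I_q:=\sum_{i\in\mathcal Y}\int_{\{\rho_i>0\}}|\nabla\log\rho_i|^q\rho_i\,dx<\infty .
$$

The quantity $I_2$ is the Fisher information of the data.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, give $\mathbb R^d$ the $\ell_\infty$ norm, let $\varepsilon>0$ and $p>2$, and let $\beta$ satisfy Assumption 1. Then there are $\rho_1,\rho_2,\rho_3\in C_c^\infty(\mathbb R^d)$ satisfying Assumption 2, and a point $x_0$ with $\rho_1(x_0)>0$, such that:*

1. *Problem (2) has a minimizer $\psi^*$, unique up to $\mu$-null sets. Problem (1) has a minimizer, and every minimizer $f$ satisfies $\psi^f=\psi^*$ $\mu$-a.e.*
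2. *There is no neighborhood of $x_0$ in which $\psi_1^*$ agrees a.e. with a continuous function or with a function of class $W^{1,p}$.*

If $f$ is continuous, so is $\psi^f$. Hence no optimal robust classifier for these data is continuous.

**Remark 4.** It matters that $\rho_1(x_0)>0$. Two supports at distance exactly $2\varepsilon$ already force $f$ to jump, but in that example the optimal potentials equal $1$ a.e. In Theorem 3 the singularity lies in the interior of a class, and in the part of the solution that the problem determines uniquely.

The singular potential is an explicit self-similar function. Constraints among three classes force its values at each small scale to be a magnified copy of its values at a larger scale. The mass that the adversary spends to enforce such a constraint is multiplied by the magnification, but it is spread over a much larger region. The optimal attack can therefore be obtained by summing a convergent series over all scales.

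### 1.2 Sharpness for the cross-entropy and $\alpha$-logarithmic losses

The $\alpha$-logarithmic loss of [7] is $\beta(s)=(1-s^{1-\alpha})/(1-\alpha)$, read as the cross-entropy when $\alpha=1$. It satisfies Assumption 1 for every $\alpha>0$. For $0<\alpha\le 1$, the restriction $p>2$ in Theorem 3 cannot be removed.

**Theorem 5.** *Let $0<\alpha\le1$ and let Assumption 2 hold. For any $K$, $d$, $\varepsilon$ and any norm, each minimizer $f$ of (1) with the $\alpha$-logarithmic loss satisfies $\psi_i^f\in W^{1,2}_{\rm loc}(\{\rho_i>0\})$ and*
$$
\sum_{i\in\mathcal Y}\int_{\{\rho_i>0\}}|\nabla\psi_i^f|^2\,d\mu_i\le\frac{3}{2\alpha^2}\,I_2 .
$$

The next statement shows that three classes are needed in Theorem 3, even though the densities are allowed to vanish.

**Proposition 6.** *Let $K=2$ and $\beta=-\log$, and let Assumption 2 hold. For any norm, each minimizer $f$ of (1) satisfies $\psi_i^f\in W^{1,p}_{\rm loc}(\{\rho_i>0\})$ for all $p<\infty$. In particular, $\psi_i^f$ has a continuous version on $\{\rho_i>0\}$.*

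Theorem 3 also limits any attainment statement for the dual problem of [7].

**Corollary 7.** *For $\beta=-\log$ and the data of Theorem 3, the infimum of (2) over $\psi_i=e^{\phi_i}$ with $\phi_i\in C_b(\mathbb R^d)$ equals the minimum of (1). No admissible $\psi$ with $\psi_1$ continuous on $\{\rho_1>0\}$ attains this value.*

### 1.3 Related literature

For finite data sets, packing formulations appear in [1] for the binary cross-entropy and in [4] for the multiclass 0-1 loss. Measurable optimal classifiers were constructed in [6] for binary surrogate losses and in [8] for the multiclass 0-1 loss. Regularity of binary decision boundaries is studied in [2], and [7, Section 1.3] discusses a continuity result for two classes. Kim and Kwon [10] use Lipschitz potentials to prove multiclass limit theorems. Their estimates come from the cost, and they exclude the $0$-$\infty$ cost.

The contrast between two and three classes parallels De Giorgi's example of a discontinuous vector-valued minimizer [5]. The closest example we know in optimal transport is due to Gladkov, Kolesnikov and Zimin [9, Section 6.3]. They exhibit a multistochastic problem with a Lipschitz cost and a discontinuous dual solution. Like theirs, our potentials depend on overlapping groups of coordinates. In our setting, however, there is no cost to design, and Theorem 5 forbids jumps across hypersurfaces.

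We borrow three standard ideas. Encoding circuits in packing programs is familiar from complexity theory [11]. Lemma 12 is a simple form of the fact that graphs of bounded bandwidth have bounded cubicity [3]. The positive results use the classical method of difference quotients.

### 1.4 Outline

Section 2.1 proves Theorem 3, and Section 2.2 proves the results of Section 1.2. An elementary embedding lemma is deferred to the Appendix.

*Additional notation.* We write $s_+=\max\{s,0\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-3,3]$, $\{\chi>0\}=(-4,4)$, and $\int_{-4}^4|\chi'|^q\chi^{1-q}<\infty$ for all $q\ge2$. For example, take $\chi=\exp(1-1/\chi_0)$ for an ordinary cutoff $\chi_0$. Let $\omega=\chi(s)\,ds$, and let $\omega^S$ be the product measure on $\mathbb R^S$.

## 2 Proofs

### 2.1 Proof of Theorem 3

We first show that certain systems of inequalities between monotone functions can be realized by smooth three-class data. We then exhibit such a system with a discontinuous member.

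#### 2.1.1 Circuits and their realization

A *node* $v$ consists of a set $S_v\subseteq\{1,\dots,m\}$ and a Borel function $F_v:\mathbb R^m\to\mathbb R$. The function depends only on $z_{S_v}$, and in each coordinate it is either everywhere nondecreasing or everywhere nonincreasing. In particular, it is bounded on bounded sets.

A *circuit* is a finite set of nodes. Each is either an *input*, with $F_v=z_j$ and $S_v=\{j\}$, or a *gate*. A gate $v$ carries two further pieces of data.

- It has finitely many *rules*. A rule is an inequality $F_v\le A+B$, valid on $\mathbb R^m$, in which each operand is a constant or $\pm F_u$ for another node $u$.
- It has a *witness*. This is a Markov kernel assigning to each $x\in[-4,4]^{S_v}$ a random rule $e$ of $v$ and a random point $z\in[-4,4]^m$, such that $z_{S_v}=x$ and $e$ is an equality at $z$.

Applying the witness to a measure $l\,\omega^{S_v}$ produces one measure $\Lambda_e[l]$ on $[-4,4]^m$ for each rule $e$ of $v$.

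Each occurrence of a node $u$ in a rule $e$ of $v$ is an *arc* $v\to u$. Its *gain* is the least $\kappa\in[0,\infty]$ for which the $z_{S_u}$-marginal of $\Lambda_e[1]$ is at most $\kappa\,\omega^{S_u}$. Directed cycles are allowed. The gain of a directed walk is the product of the gains of its arcs. The circuit is *summable* if the gains of all directed walks have a finite sum.

The circuit has *width* at most $W$ if its nodes can be arranged in layers, indexed by integers, so that arcs join equal or consecutive layers and each layer has at most $W$ nodes and $W$ rules.

**Proposition 8.** *Consider a summable circuit on $\mathbb R^m$ of width at most $W$. Let $\beta$ satisfy Assumption 1, let $\varepsilon=20$, and use the $\ell_\infty$ norm. For every $d\ge d_0(m,W)$ there are three densities in $C_c^\infty(\mathbb R^d)$ satisfying Assumption 2 and conclusion 1 of Theorem 3. Moreover, there is $\delta>0$ such that every node $v$ has a point $x_v$ with $\rho_1(x_v)>0$ and*
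$$
\psi_1^*\big(x_v+(t,s,r)\big)=\tfrac13+\delta F_v(t+s) \tag{3}
$$
*for a.e. $(t,s,r)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$ near the origin.*

*Proof.* **Step 1: Turning rules into three-colored triples.** For each occurrence of an operand $\pm F_u$, insert a chain of new gates $u_1,\dots,u_n$ starting from $u_0=u$. Set $F_{u_k}=-F_{u_{k-1}}$ and $S_{u_k}=S_u$. The only rule of $u_k$ is $F_{u_k}\le-F_{u_{k-1}}+0$, and its witness sets the unused coordinates to zero. Take $n=3$ for the operand $+F_u$ and $n=4$ for $-F_u$, and replace the operand by the equal function $-F_{u_n}$. This subdivides each arc by arcs of gain one, so the circuit remains summable.

Introduce the variable $y=(t,s)\in\mathbb R^{2m}$, and put $G_v(y)=F_v(t+s)$ for every node. Give each input $z_j$ the formal rule $z_j\le t_j+s_j$. This rule has no arcs, and its witness sets the other coordinates of $z$ to zero. For each occurrence of an operand $A$ that is a constant, a $t_j$ or an $s_j$, create a separate *leaf* with function $G=-A$.

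Call nodes and leaves *vertices*. Every rule is now a triple $e$ of vertices with
$$
\sum_{v\in e}G_v\le0\quad\text{on }\mathbb R^{2m}. \tag{4}
$$
The *active* coordinates of a node $v$ are $t_j,s_j$ for $j\in S_v$. A nonconstant leaf has one active coordinate, and a constant leaf has none. Choose $\sigma_v\in\{-1,0,1\}^{2m}$, nonzero exactly on the active coordinates, so that $G_v$ is nondecreasing in each $\sigma_{v,j}y_j$.

Give all original nodes color 1. In each rule of an original node, give the other two vertices colors 2 and 3. Color a chain $u_0,\dots,u_n$ that ends in color $i$ by $1,i,1,i$ or by $1,i,1,i',i$, where $\{i,i'\}=\{2,3\}$. Each leaf along a chain receives the color missing from its triple. Every triple now contains all three colors.

Call two vertices *adjacent* if they share a triple. We claim that three pairwise adjacent vertices always form a triple. A leaf lies in only one triple, so consider a triangle without leaves. It cannot contain an interior node of a chain, because the two non-leaf neighbors of such a node are not adjacent. If it contains the end of a chain, it is therefore the rule in which that chain ends. It cannot consist of original nodes, since no two of them are adjacent. This proves the claim.

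Place each new vertex in the layer of the original node whose rule created it. Layers then have at most $19W$ vertices. If $d\ge d_0(m,W)$, Lemma 12 gives points $o_v\in\mathbb R^{d-2m}$ such that, for distinct $u,v$,
$$
\|o_u-o_v\|_\infty\le30\ \text{ if $u,v$ are adjacent},\qquad \|o_u-o_v\|_\infty\ge60\ \text{ otherwise}. \tag{5}
$$

**Step 2: Balancing masses.** For a node $u$, let $w_u$ be the total gain of all walks ending at $u$, including the trivial walk. Then
$$
\sum_{v\to u}\kappa(v\to u)\,w_v=w_u-1\le\theta w_u,\qquad\theta:=1-1/\max_v w_v<1.
$$
Put $g_u=\beta'(\frac13+\delta F_u)/\beta'(\frac13)$ and $\vartheta=(1-\theta)/2$. Choose $\delta>0$ so small that $\delta|G_v|\le\frac16$ on $[-4,4]^{2m}$ for all vertices, and $|g_u-1|\le\vartheta$ on $[-4,4]^m$ for all nodes.

Given $l_v\in L^\infty(\omega^{S_v})$ for every node $v$, sum the $z_{S_u}$-marginals of $\Lambda_e[l_v]$ over all arcs $v\to u$, where $e$ is the rule of the arc. Let $(Tl)_u$ be the density of this sum with respect to $\omega^{S_u}$. The operator $T$ is linear and positive, and its norm is at most $\theta$ for the norm $\max_u\|l_u\|_\infty/w_u$.

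Since $\theta(1+\vartheta)\le1-\vartheta$, the map $l\mapsto(w_ug_u)_u-Tl$ is a contraction of the set $\{0\le l_u\le(1+\vartheta)w_u\}$ into itself. Let $l$ be its fixed point, and write $\Lambda_e=\Lambda_e[l_v]$ for the rules $e$ of $v$. The rules of $u$ itself have total $z_{S_u}$-marginal $l_u\,\omega^{S_u}$. Hence every node $u$ satisfies
$$
\sum_{e\ni u}(z_{S_u})_\#\Lambda_e=w_u\,g_u\,\omega^{S_u}. \tag{6}
$$

Let $\zeta\in\mathbb R^m$ be independent of $z$, with independent coordinates of density proportional to $\chi$. Let $\hat\Lambda_e$ be the image of $\Lambda_e$ under the random map
$$
z\longmapsto y=\Big(\frac{z+\zeta}2,\frac{z-\zeta}2\Big)\in[-4,4]^{2m}.
$$
Then (4) is an equality $\hat\Lambda_e$-a.e.

**Step 3: The data.** Put $x_v=(20\sigma_v,o_v)$ and $D_v=x_v+[-4,4]^d$. By (5), blocks $D_v$ of the same color are disjoint. If $v$ has color $i$, define on $D_v$
$$
\psi_i^*(x_v+(y,r))=\tfrac13+\delta G_v(y)\in[\tfrac16,\tfrac12].
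$$

For a triple $e$, draw $y$ from the finite measure $\hat\Lambda_e$. For each $v\in e$, form $X_v\in D_v$ as follows. On the active coordinates of $v$, the vector $X_v-x_v$ agrees with $y$. Its other coordinates are independent, with density proportional to $\chi$. Let $\Gamma_e$ be the resulting measure for $(X_v)_{v\in e}$.

By (5), some point $o_e$ is within distance $15$ of all three $o_v$. The point $(y,o_e)$ is then within distance $20$ of each $X_v$. The coordinate differences are $20$ on active coordinates, at most $8$ on the other $y$-coordinates, and at most $19$ on the rest. Listing the three points by color, we obtain
$$
\bigcap_{i=1}^3B_{20}(X_i)\ne\emptyset\quad\text{and}\quad\sum_{i=1}^3\psi_i^*(X_i)=1\qquad\Gamma_e\text{-a.e.} \tag{7}
$$
Let $\Gamma=\sum_e\Gamma_e$, let $\nu_i$ be its $i$-th marginal, and set
$$
d\mu_i=\frac{d\nu_i}{-\beta'(\psi_i^*)}. \tag{8}
$$
Multiply $\Gamma$ by a constant so that the $\mu_i$ have total mass one.

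We check smoothness block by block, in coordinates centered at $x_v$.

- If $v$ is a node, the factor $g_v$ in (6) cancels against the denominator in (8). The density is a positive constant times $\prod_{j\in S_v}\chi(t_j+s_j)\chi(t_j-s_j)$, times one factor $\chi$ for each remaining coordinate.
- If $v$ is a constant leaf, the density is a nonnegative constant times a product of factors $\chi$.
- If $G_v=-t_j$, the factor in $t_j$ is a mixture of the functions $\chi(2t_j-z_j)$ with $z_j\in[-4,4]$, divided by the smooth positive function $-\beta'(\frac13-\delta t_j)$. The other factors are $\chi$. The case $G_v=-s_j$ is the same.

Each density is smooth and supported in its block. Each has finite $I_q$; for the mixtures, this follows from the joint convexity of $(h',h)\mapsto|h'|^qh^{1-q}$. Thus Assumption 2 holds. Also $\rho_1(x_v)>0$ for every original node $v$.

**Step 4: Optimality.** Let $\bar y$ be the coordinatewise projection of $y$ onto $[-4,4]^{2m}$. At a point $(y,r)$, consider the vertices with $\|r-o_v\|_\infty\le24$. By (5) they are pairwise adjacent, so their colors are distinct. Give the color of each such $v$ the probability $\frac13+\delta G_v(\bar y)$.

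These probabilities sum to at most one. For two or fewer vertices this holds because each is at most $\frac12$. Three vertices form a triple, and then (4) applies. Assign the remaining probability to class 1. This defines a Borel classifier $f^\circ$.

Let $v$ have color $i$ and let $x=x_v+(y,r)\in D_v$. Every $(y',r')\in B_{20}(x)$ satisfies $\|r'-o_v\|_\infty\le24$ and $\sigma_{v,j}y_j'\ge\sigma_{v,j}y_j$ for all $j$. By monotonicity, $\psi_i^{f^\circ}\ge\psi_i^*$ on $D_v$. So $\psi^*$ is admissible and $E(\psi^{f^\circ})\le E(\psi^*)$.

For any admissible $\psi$, convexity of $\beta$ together with (8) and (7) gives
$$
E(\psi)-E(\psi^*)\ge\sum_i\int(\psi_i^*-\psi_i)\,d\nu_i=\int\Big(1-\sum_i\psi_i(X_i)\Big)d\Gamma\ge0 .
$$
By strict convexity, the first inequality is strict unless $\psi=\psi^*$ $\mu$-a.e. Hence $\psi^*$ is the unique minimizer of (2), $f^\circ$ minimizes (1), and every minimizer $f$ has $\psi^f=\psi^*$ $\mu$-a.e. Formula (3) is the definition of $\psi^*$. ∎

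#### 2.1.2 A self-reproducing discontinuous function

Take $m=6$ and fix an integer $a\ge1$. Call three coordinates *heavy*, with exponent $a$, and the other three *light*, with exponent $1$. A *literal* is a signed coordinate $\lambda=\pm z_j$, and $a_\lambda$ denotes its exponent. For an integer $k$, put $[\lambda]_k=4^{a_\lambda k}\lambda$ and
$$
P_k(\lambda)=(2-[\lambda]_k)_+,\qquad N_k(\lambda)=(-3-[\lambda]_k)_+,\qquad Z_k(\lambda)=(\tfrac12-[\lambda]_k)_+ .
$$
At a given point, say that $\lambda$ is *$k$-positive* if $P_k(\lambda)<1$, that is, if $[\lambda]_k>1$. Say that it is *$k$-safe* if $N_k(\lambda)<1$, that is, if $[\lambda]_k>-4$. The following facts are immediate.

- **(F1)** If $\lambda$ is $k$-positive, then $P_l(\lambda)=0$ for $l>k$, and $\lambda$ is $l$-safe for every $l$.
- **(F2)** If $\lambda$ is $k$-safe, then $N_l(\lambda)=0$ for $l<k$. If $Z_k(\lambda)<1$, then $\lambda$ is $k$-safe.
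- **(F3)** If $\lambda$ is $k$-positive and $-\lambda$ is $l$-safe, then $l\le k$.

A *frame* is a tuple $\varphi=(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ of literals on distinct coordinates, such that each of $\{\lambda_1,\lambda_2\}$ and $\{\lambda_3,\lambda_4\}$ has one heavy and one light member. For distinct $\lambda,\lambda'\in\varphi$, let $n_\varphi(\lambda,\lambda')=8$ if $\{\lambda,\lambda'\}=\{\lambda_1,\lambda_2\}$, and let $n_\varphi(\lambda,\lambda')=5$ otherwise.

At each *level* $k\ge0$, the frame has five *pieces*. The *main piece* is
$$
Z_{k+5}(\lambda_1)+N_{k+5}(\lambda_2)+P_k(\lambda_3)+N_k(\lambda_4),
$$
and the four *caps* are
$$
P_k(\lambda)+\sum_{\lambda'\in\varphi\setminus\{\lambda\}}N_{k+n_\varphi(\lambda,\lambda')}(\lambda'),\qquad\lambda\in\varphi.
$$
These five formulas are the *types* of pieces. The *anchor* of a piece is the literal in its $P$-term. Define
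$$
H_\varphi:=\min\big\{1,\ \text{infimum of all pieces of $\varphi$ at all levels }k\ge0\big\}.
$$
This is a Borel function, nonincreasing in each of the four literals.

**Lemma 9.**

1. *$H_\varphi=1$ where all four literals are nonpositive, and $H_\varphi=0$ where all four are positive.*
2. *Where $H_\varphi<1$, some piece attains the infimum. If $k$ is the least level of such a piece and $k\ge9$, then $|[\lambda]_{k-9}|<2$ for all $\lambda\in\varphi$.*

*Proof.* If all literals are nonpositive, every $P$-term is at least $2$. If all are nonnegative and one is positive, a cap of large level vanishes. This proves part 1.

If a piece of level $k$ is less than $1$, its anchor is positive and all four literals are $k$-safe. If this happens for infinitely many $k$, then all literals are nonnegative and a cap vanishes. Otherwise only finitely many pieces are less than $1$. In both cases the infimum is attained.

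Let $k\ge9$ be the least minimizing level. Safety gives $[\lambda]_{k-9}>-1$. If $[\lambda]_{k-9}\ge2$, then by (F2) the cap of level $k-9$ with anchor $\lambda$ vanishes. This contradicts the choice of $k$. ∎

We now express $H_\varphi$ through functions of the same kind at a larger scale. Split $\varphi$ into halves $\{b_1,b_2\}$ and $\{b_1',b_2'\}$, each with one heavy and one light literal, so that $\lambda_1$ and $\lambda_2$ lie in different halves. Let $\xi,\eta$ be the two coordinates not used by $\varphi$; one is heavy and one is light. Associate a frame with each literal of $\varphi$:
$$
\begin{aligned}
\varphi(b_1)&=(b_1,b_2,\xi,\eta),&\qquad\varphi(b_1')&=(b_1',b_2',-\eta,-\xi),\\
\varphi(b_2)&=(b_2,b_1,\xi,\eta),&\varphi(b_2')&=(b_2',b_1',-\eta,-\xi).
\end{aligned}
$$

Put $c=12a+14$ and fix a type $\tau$. The piece of $\varphi$ of type $\tau$ and level $k$ has the form
$$
\pi_{\tau,k}=\sum_{\lambda\in\varphi}(\gamma_\lambda-[\lambda]_{k+j_\lambda})_+,\qquad\gamma_\lambda\in\{2,-3,\tfrac12\},\quad j_\lambda\in\{0,5,8\}.
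$$
Define the integers $L_\lambda=4^{a_\lambda(c+j_\lambda-5)}$ and the nondecreasing functions $A_\lambda(h)=(\gamma_\lambda+L_\lambda(h-\frac12))_+$. Since $L_\lambda\ge8$,
$$
A_\lambda(1)\ge1,\qquad A_\lambda(Z_{k+5}(\lambda))=(\gamma_\lambda-[\lambda]_{k+c+j_\lambda})_+ . \tag{9}
$$
In the second relation, both sides vanish when $Z_{k+5}(\lambda)=0$. Finally, set
$$
V_\tau=\sum_{i=1,2}A_{b_i}(H_{\varphi(b_i)}),\qquad V'_\tau=\sum_{i=1,2}A_{b_i'}(H_{\varphi(b_i')}),
$$
$$
Q_k=\{(\xi,\eta):[\xi]_k\in[2,3],\ [\eta]_k\in[-3,-2]\}.
$$

**Lemma 10.** *We have $H_\varphi\le V_\tau+V_\tau'$ on $\mathbb R^6$. If $k\ge0$, $\pi_{\tau,k+c}<1$ and $(\xi,\eta)\in Q_k$, then $V_\tau+V'_\tau\le\pi_{\tau,k+c}$.*

*Proof.* We begin with the second claim. On $Q_k$, the terms $P_k(\xi)$, $N_k(\eta)$, $P_k(-\eta)$ and $N_k(-\xi)$ vanish. The literals of $\varphi$ are $(k+c)$-safe, so their $N_{k+5}$-terms vanish too. The main piece of $\varphi(\lambda)$ at level $k$ therefore equals $Z_{k+5}(\lambda)$. Thus $H_{\varphi(\lambda)}\le Z_{k+5}(\lambda)$, and (9) gives the claim.

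For the first claim we may assume $V_\tau+V'_\tau<1$. By (9), each of the four values $H_{\varphi(\lambda)}$ is less than $1$. By Lemma 9, each is attained by a piece. Fix these four pieces.

Suppose first that all four are main pieces. Applying (F3) to $\xi$ and to $-\eta$ shows that each piece from the first half has the same level as each piece from the second half. Call this common level $k$. Then $H_{\varphi(\lambda)}\ge Z_{k+5}(\lambda)$, and (9) yields $V_\tau+V'_\tau\ge\pi_{\tau,k+c}\ge H_\varphi$.

Otherwise, choose a piece $\pi$ from the first half and a piece $\pi'$ from the second, not both main. Let their levels be $k$ and $k'$. We show that $H_\varphi=0$. By (F1) and (F2), it suffices to find $\lambda\in\varphi$ and $l\ge0$ such that
$$
\lambda\text{ is $l$-positive, and every other }\lambda'\in\varphi\text{ is }(l+2+n_\varphi(\lambda,\lambda'))\text{-safe}. \tag{10}
$$
Indeed, the cap of $\varphi$ of level $l+1$ with anchor $\lambda$ then vanishes.

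Call an anchor *old* if it belongs to $\varphi$, and *new* otherwise. A piece with an old anchor is a cap. We will use the implication
$$
\pi\text{ is a cap and $\pi'$ has a new anchor}\quad\Longrightarrow\quad k'\ge k+5. \tag{11}
$$
To see it, write the anchor of $\pi'$ as $-\lambda$, with $\lambda\in\{\xi,\eta\}$. Then $\lambda<0$, so $\lambda$ is not the anchor of $\pi$ and is $(k+5)$-safe. Now (F3) gives (11). The two halves play symmetric roles, so three cases remain.

**Case 1: both anchors are new.** Say $\pi$ is a cap, so that $k'\ge k+5$. The anchor of $\pi$ is $k$-positive, and its negative is $k'$-safe because $\pi'<1$. By (F3), $k'\le k$. So this case does not occur.

**Case 2: exactly one anchor is old.** Say $\pi$ has anchor $b_1$. Then $b_2$ is $(k+8)$-safe, while $n_\varphi(b_1,b_2)=5$. The literals $b_1',b_2'$ are $(k'+5)$-safe, hence $(k+10)$-safe by (11). So (10) holds with $\lambda=b_1$ and $l=k$.

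**Case 3: both anchors are old.** Say they are $b_1$ and $b_1'$, and $k\le k'$. All four literals of $\varphi$ are $(k+8)$-safe.

If $k'\ge k+2$, then $b_1',b_2'$ are $(k+10)$-safe, and (10) holds with $\lambda=b_1$ and $l=k$.

If $k'\le k+1$, both anchors are $(k+1)$-positive, and we take $l=k+1$. If one anchor lies outside $\{\lambda_1,\lambda_2\}$, all its values of $n_\varphi$ equal $5$, so it satisfies (10). Otherwise $\{b_1,b_1'\}=\{\lambda_1,\lambda_2\}$. The only literal $\lambda'$ with $n_\varphi(b_1,\lambda')=8$ is then $b_1'$, which is positive. So $b_1$ satisfies (10). ∎

**Proposition 11.** *The functions $H_\varphi$ are gates of a summable circuit on $\mathbb R^6$ whose width is bounded independently of $a$.*

*Proof.* Let $O_\varphi$ be the minimum of $1$ and the pieces of $\varphi$ of level less than $c$. The gate $H_\varphi$ uses the four coordinates of $\varphi$ and has six rules:
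$$
H_\varphi\le O_\varphi+0,\qquad H_\varphi\le V_\tau+V'_\tau\quad\text{for each type }\tau.
$$
Where $H_\varphi=O_\varphi$, its witness chooses the first rule and $\xi=\eta=0$. Elsewhere it takes the least level $k\ge c$ of a minimizing piece and the first minimizing type $\tau$ at that level. It chooses the rule of type $\tau$ and draws $(\xi,\eta)$ uniformly from $Q_{k-c}$. By Lemma 10, the chosen rule is an equality.

We estimate the gain of the arc $H_\varphi\to V_\tau$. The gate $V_\tau$ uses the coordinates of $b_1,b_2,\xi,\eta$, so we must integrate out $b_1',b_2'$. The rectangles $Q_l$, $l\ge0$, are disjoint, lie in $[-3,3]^2$ where $\chi=1$, and have area $4^{-(a+1)l}$. When the witness uses level $k$, Lemma 9 confines $(b_1',b_2')$ to a rectangle of area $16\cdot4^{-(a+1)(k-9)}$. The gain is therefore at most
$$
\frac{16\cdot4^{-(a+1)(k-9)}}{4^{-(a+1)(k-c)}}=16\cdot4^{-(a+1)(c-9)}. \tag{12}
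$$
The same bound holds for $H_\varphi\to V'_\tau$. The arc to $O_\varphi$ has gain at most one.

The remaining gates are *elementary*. A sum $A+B$ has one rule. A minimum $\min\{A,B\}$ has two rules, with right sides $A+0$ and $B+0$. Positive parts are obtained from $A_+=-\min\{-A,0\}$. The witness of an elementary gate chooses the first tight rule and sets unused coordinates to zero. An arc $v\to u$ of such a gate has gain at most one if $S_u=S_v$, and finite gain if $S_u\subseteq S_v$.

Compute $O_\varphi$ from the inputs one term at a time, keeping a running sum and a running minimum. Compute each $V_\tau$ and $V'_\tau$ from the gates $H_{\varphi(\lambda)}$, forming $L_\lambda H_{\varphi(\lambda)}$ by repeated addition. Within each computation, give all gates the same four coordinates as the output. Every intermediate function is monotone in each coordinate. There are $L_\lambda$ walks from $V_\tau$ or $V'_\tau$ to $H_{\varphi(\lambda)}$ inside its computation, each of gain at most one.

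We have $L_\lambda\le4^{a(c+3)}$, and there are five types and four literals. By (12), the walks that start at $H_\varphi$ and stop at the next $H$-gate have total gain at most
$$
20\cdot16\cdot4^{-(a+1)(c-9)}\cdot4^{a(c+3)}=320\cdot4^{12a+9-c}=\tfrac5{16}<1 .
$$
Every directed cycle passes through an $H$-gate, and all gains are finite. Hence the circuit is summable.

It remains to bound the width. The number of frames, and so the number of computations, is an absolute constant. Each computation is a sequence of elementary steps that stores a bounded number of values at any time. At each step, copy every stored value with a gate $A+0$. This does not affect the bounds above. Put the inputs and the $H$-gates in layer $0$. Put step $i$ of a computation with $n$ steps in layer $\min\{i,n+1-i\}$. Arcs then join equal or consecutive layers, and each layer has boundedly many nodes and rules. ∎

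We can now complete the argument.

*Proof of Theorem 3.* By dilating $\mathbb R^d$, we may assume $\varepsilon=20$. Choose an integer $a>2/(p-2)$, and apply Proposition 8 to the circuit of Proposition 11. The dimension required is an absolute constant, and conclusion 1 holds. Let $x_0$ be the point attached to one gate $H_\varphi$. By (3), a linear change of variables and Fubini's theorem, it suffices to prove conclusion 2 for $H_\varphi$ near $0\in\mathbb R^4$.

By Lemma 9, $H_\varphi$ equals $0$ on one open orthant and $1$ on the opposite one. So it has no continuous version near $0$.

Next, fix a heavy literal $\lambda\in\varphi$ and a large $k$. Restrict the other three literals by $[\lambda']_k\in[-8,-4]$. This defines a box of volume $64\cdot4^{-(a+2)k}$. Over this box, $H_\varphi=1$ for $\lambda\le0$. Also $H_\varphi=0$ for $[\lambda]_{k-9}\ge2$, since the cap of level $k-9$ with anchor $\lambda$ vanishes there.

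Suppose $H_\varphi\in W^{1,p}(U)$ for a neighborhood $U$ of $0$. Hölder's inequality on almost every line in the direction of $\lambda$ gives, for all large $k$,
$$
\int_U|\partial_\lambda H_\varphi|^p\ge64\cdot4^{-(a+2)k}\big(2\cdot4^{-a(k-9)}\big)^{1-p}=C_{a,p}\,4^{(a(p-2)-2)k},
$$
with $C_{a,p}>0$. The right side is unbounded in $k$, which is a contradiction. ∎

### 2.2 Proofs of the results in Section 1.2

Write $u^h=u(\cdot+h)$. If $f$ is optimal for the densities $\rho_i$, then $f^h$ is optimal for the densities $\rho_i^h$, and its potentials are $(\psi_i^f)^h$. Assumption 2 gives $\rho_i^{1/q}\in W^{1,q}(\mathbb R^d)$, and hence
$$
\sum_i\int\big|(\rho_i^h)^{1/q}-\rho_i^{1/q}\big|^q\le q^{-q}\sum_i\int|h\cdot\nabla\log\rho_i|^q\rho_i. \tag{13}
$$

*Proof of Theorem 5.* Let $\psi=\psi^f$, and let $\psi'$ be the potentials of another classifier $f'$. The classifier $(1-t)f+tf'$ has potentials at least $\psi+t(\psi'-\psi)$. Optimality gives
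$$
\sum_i\int\frac{\beta(\psi_i)-\beta(\psi_i+t(\psi_i'-\psi_i))}{t}\,\rho_i\le0 .
$$
The integrand is at least $-2$ at $t=\frac12$ and increases as $t\downarrow0$. By monotone convergence,
$$
\sum_i\int\psi_i^{-\alpha}(\psi_i'-\psi_i)\rho_i\le0. \tag{14}
$$
Taking $f'$ uniform shows in particular that $\psi_i>0$ $\mu_i$-a.e.

Apply (14) with $f'=f^h$, and again with the roles of $f$ and $f^h$ exchanged. Adding gives $\sum_i\int J_i\le0$, where, with the index omitted,
$$
J=(\psi^h-\psi)\big(\psi^{-\alpha}\rho-(\psi^h)^{-\alpha}\rho^h\big).
$$
Terms whose density vanishes are read as zero.

Put $\Delta=\sqrt{\rho^h}-\sqrt\rho$. Where $\psi^h>\psi$, let $s=1-\psi/\psi^h\in(0,1]$. We have $(1-s)^{-\alpha}\ge1+\alpha s$ and
$$
s(\rho^h-\rho)=2s\sqrt\rho\,\Delta+s\Delta^2\le\tfrac\alpha2s^2\rho+\tfrac3\alpha\Delta^2 .
$$
Since $(\psi^h)^2\le(\psi^h)^{1-\alpha}\le1$, it follows that
$$
J\ge(\psi^h)^{1-\alpha}\big(\alpha s^2\rho-s(\rho^h-\rho)\big)\ge\tfrac\alpha2(\psi^h-\psi)^2\rho-\tfrac3\alpha\Delta^2 .
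$$
The case $\psi^h<\psi$ is symmetric. Integrating and using (13) with $q=2$, we obtain
$$
\sum_i\int(\psi_i^h-\psi_i)^2\min\{\rho_i,\rho_i^h\}\le\frac3{2\alpha^2}\sum_i\int|h\cdot\nabla\log\rho_i|^2\rho_i .
$$
The difference quotients of $\psi_i$ are therefore bounded in $L^2_{\rm loc}(\{\rho_i>0\})$. Let $h\to0$ along each coordinate axis, use weak lower semicontinuity, and sum over the axes. ∎

*Proof of Proposition 6.* Fix $p\ge2$, and put
$$
\Theta(s)=|s|^{p-2}s,\qquad\Phi(u,u')=u-t\,u(1-u)\Theta(u-u').
$$
For small $t>0$, the map $\Phi:[0,1]^2\to[0,1]$ is nondecreasing in both arguments. It also satisfies $\Phi(1-u,1-u')=1-\Phi(u,u')$. Because $K=2$, the functions $\Phi(f_i,f_i^h)$ therefore form a classifier. Its potentials are at least $\Phi(\psi_i,\psi_i^h)$, where $\psi=\psi^f$.

Let $D_i=\psi_i-\psi_i^h$. Comparing this classifier with $f$ and letting $t\downarrow0$ gives $\sum_i\int(1-\psi_i)\Theta(D_i)\rho_i\ge0$. Exchanging $f$ and $f^h$ gives $\sum_i\int(1-\psi_i^h)\Theta(D_i)\rho_i^h\le0$. With $\bar\rho=(\rho+\rho^h)/2$, we have
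$$
(1-\psi)\rho-(1-\psi^h)\rho^h=-D\bar\rho+\Big(1-\frac{\psi+\psi^h}2\Big)(\rho-\rho^h).
$$
Subtracting the two inequalities thus yields
$$
\sum_i\int|D_i|^p\bar\rho_i\le\sum_i\int|D_i|^{p-1}|\rho_i-\rho_i^h| .
$$
Integrating $ps^{p-1}$ between $\rho^{1/p}$ and $(\rho^h)^{1/p}$ and applying Jensen's inequality gives
$$
|\rho-\rho^h|\le p\,\bar\rho^{\,1-1/p}\,\big|\rho^{1/p}-(\rho^h)^{1/p}\big|.
$$
By Hölder's inequality and (13), $\sum_i\int|D_i|^p\bar\rho_i\le|h|^pI_p$. Hence $\psi_i\in W^{1,p}_{\rm loc}(\{\rho_i>0\})$. Taking $p>d$, Morrey's embedding gives a continuous version. ∎

*Proof of Corollary 7.* By [7, Theorem 3 and Corollary 11], the infimum in question equals $\inf_f\sup_{\tilde\mu}\sum_i\int\beta(f_i)\,d\tilde\mu_i$. Here each $\tilde\mu_i$ ranges over the measures obtained from $\mu_i$ by moving mass a distance at most $\varepsilon$. This value is at most that of (1). Conclusion 1 of Theorem 3 gives the reverse inequality, and shows that any admissible tuple attaining the value equals $\psi^*$ $\mu$-a.e. Conclusion 2 then excludes continuity. ∎

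## 3 Conclusions

For the $0$-$\infty$ cost, smoothness of the data cannot replace the regularity of the cost used in [7]. For the cross-entropy and the $\alpha$-logarithmic losses with $0<\alpha<1$, the optimal potentials are always locally $W^{1,2}$ where the density is positive. With three classes, they need not be continuous or belong to $W^{1,p}$ for a given $p>2$.

Our example uses the flat faces of the $\ell_\infty$ ball, compactly supported densities, and a large fixed dimension. We do not know whether the same singularity can occur for Euclidean attacks, for densities that are positive everywhere, or in low dimension.

## References

[1] A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal, *Lower bounds on cross-entropy loss in the presence of test-time adversaries*, ICML, 2021.

[2] L. Bungert, N. García Trillos, and R. Murray, *The geometry of adversarial training in binary classification*, Information and Inference, 12 (2023).

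[3] L. S. Chandran, M. C. Francis, and N. Sivadasan, *Cubicity and bandwidth*, Graphs and Combinatorics, 29 (2013).

[4] S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng, and P. Mittal, *Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker*, NeurIPS, 2023.

[5] E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4), 1 (1968).

[6] N. S. Frank and J. Niles-Weed, *Existence and minimax theorems for adversarial surrogate risks in binary classification*, arXiv:2206.09098.

[7] C. A. García Trillos and N. García Trillos, *Lower bounds on adversarial robustness for multiclass classification with general loss functions*, arXiv:2510.01969.

[8] N. García Trillos, M. Jacobs, and J. Kim, *On the existence of solutions to adversarial training in multiclass classification*, arXiv:2305.00075.

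[9] N. A. Gladkov, A. V. Kolesnikov, and A. P. Zimin, *The multistochastic Monge–Kantorovich problem*, arXiv:2008.07926.

[10] J. Kim and D. Kwon, *Statistical inference for adversarial training: central limit theorems via optimal transport*, arXiv:2609.22240.

[11] L. Trevisan and F. Xhafa, *The parallel complexity of positive linear programming*, Parallel Processing Letters, 8 (1998).

## A An embedding lemma

**Lemma 12.** *Suppose the vertices of a finite graph lie in layers of size at most $N$, and edges join equal or consecutive layers. For every $n\ge1+\binom{3N}2$, there are points $o_v\in\mathbb R^n$ satisfying (5).*

*Proof.* Let the first coordinate of $o_v$ be $30$ times the layer index of $v$. This coordinate differs by at most $30$ along edges, and by at least $60$ between vertices that are two or more layers apart.

Call two distinct vertices *close* if their layers differ by at most one. Label each vertex by its layer index modulo $3$ and its position within its layer. Close vertices have different labels, and each vertex is close to at most one vertex with a given label.

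Use one further coordinate for each pair of distinct labels $A,B$, taken in a fixed order. Whenever close nonadjacent vertices $u,v$ have labels $A,B$, give $u$ the value $30$ and $v$ the value $-30$. Give all other vertices the value $0$. Every close nonadjacent pair is now at distance at least $60$.

If $u$ has value $30$ in this coordinate, the only close vertex with label $B$ is not adjacent to $u$. So adjacent vertices never receive the values $30$ and $-30$, and they remain within distance $30$. Set any remaining coordinates to zero. ∎
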